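# How large is the free lunch in kernel density estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask by how much the mean integrated squared error of a kernel density estimator on $\mathbb R^d$ can be reduced at all densities at once, when any estimator may take its place. We find the order of this reduction for every nonrandom bandwidth $h$ and all large sample sizes $n$. The kernel must have finite order $q$, decay fast enough, and satisfy a condition on its Fourier transform which is automatic for nonnegative kernels. Over square integrable densities with standard deviation at most $R$, where $h\le R\le\infty$, the order is
$$h^{2q}R^{-2q-d}+\frac{h^{2-d}}{nR^2}+\frac{\varepsilon_n}{nh^d}.$$
Here $\varepsilon_n=1$ if the Fourier transform of the kernel leaves $[0,1]$. Otherwise $\varepsilon_n=n^{-2/(d+2)}$ for $q<d+2$, a logarithm appears at $q=d+2$, and the exponent depends on $q$ for $q>d+2$. In particular, the largest improvement on the univariate Gaussian kernel estimator that can be guaranteed at all square integrable densities is of order $n^{-5/3}h^{-1}$. When the transform stays in $[0,1]$, the support is bounded and the bandwidth is of the usual size, we also find the exact constant.

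Keywords: density estimation, free-lunch effect, admissibility, higher-order kernel, Bayes risk

## 1. Introduction

Much work on kernel density estimation tries to improve a given estimator without paying for it elsewhere. Building on Withers and Nadarajah [2012], Mynbaev, Nadarajah, Withers and Aipenova [2014] asked whether there is a best kernel estimator. They showed that the leading bias constant of a kernel of order $q$ can be made arbitrarily small while the variance constant stays bounded, and they named this the *free-lunch effect*. Mynbaev and Martins-Filho [2016] obtained an $L_1$ version with kernels depending on the bandwidth. These results compare expansions at a fixed smooth density. They do not say that the new estimator has smaller risk at a given sample size whatever the density is.

Comparisons valid for every density are known in special cases. Watson and Leadbetter [1963] found the best kernel for a given density. Cline [1988] compared kernel estimators with one another and singled out the kernels whose Fourier transforms take values in $[0,1]$. Glad, Hjort and Ushakov [2003] showed how to correct an estimate which is not a density without increasing its error. Neither Cline's argument nor this correction improves on the Gaussian kernel. There are also qualitative indications that linear smoothers are rarely Bayes rules, see Brown and Farrell [1985] for Poisson means and West [1991] for kernel estimators. We know of no earlier work that determines how much can be gained.

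The first purpose of this paper is to measure the free lunch. We define it as the largest reduction of mean integrated squared error that a single estimator achieves at every density of a class. For the kernels described in Section 2, nonrandom bandwidths and large $n$, we show that one estimator attains the three-term expression in the abstract, simultaneously for all $R\ge h$. The first term comes from removing bias. The second comes from the fact that a convolution ignores the dependence of the noise level on the density. The third is available however flat the density may be. The estimator is obtained by duality, and we do not have it in closed form.

The second purpose is to show that no estimator gains more, apart from a constant factor. For this we construct a prior on smooth densities under which the kernel estimator is almost the posterior mean. The two bounds reveal a change of regime at the kernel order $q=d+2$. They also give a quantitative answer to the question of Mynbaev et al. For large $n$, none of the kernel estimators we consider is best. Those that leave the least room for a uniform improvement have Fourier transforms in $[0,1]$ and order below $d+2$.

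## 2. Main results

The observations $X_1,\dots,X_n$ are i.i.d. with a density $f\in L_2(\mathbb R^d)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L_2$, and $B_R$ for the closed ball of radius $R$ about the origin. The standard deviation $\sigma_f\le\infty$ is defined by $\sigma_f^2=\inf_a\int|x-a|^2f(x)dx$. The Rosenblatt–Parzen estimator is
$$f_h(x)=\frac1{nh^d}\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big),\qquad h>0.$$
An *estimator* is any measurable function $\tilde f$ of the sample with values in $L_2$. Its gain at $f$, and the *free lunch* over a class $\mathcal F$ of densities, are
$$\Delta(\tilde f,f)=E_f\|f_h-f\|^2-E_f\|\tilde f-f\|^2,\qquad \Gamma(\mathcal F)=\sup_{\tilde f}\inf_{f\in\mathcal F}\Delta(\tilde f,f).$$

Throughout, $K$ is a real kernel of order $q\ge1$. This means that $\int K=1$, the moments of degrees $1,\dots,q-1$ vanish, and some moment of degree $q$ does not. We assume that
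$$|K(x)|\le C(1+|x|)^{-2d-q}.\tag{1}$$
The Fourier transform $k(\omega)=\int e^{-i\omega\cdot x}K(x)dx$ then satisfies $1-k(\omega)=p(\omega)+o(|\omega|^q)$ at the origin, where $p$ is a nonzero homogeneous polynomial of degree $q$. We say that $K$ is

- of *type I* if $0\le k(\omega)<1$ and $p(\omega)>0$ for all $\omega\ne0$;
- of *type II* if $k(\omega)\notin[0,1]$ for some $\omega$.

Every nonnegative kernel satisfying (1) is of one of these types. The Gaussian, Laplace and triangular kernels are of type I, and the Epanechnikov kernel is of type II. For $d=1$ the two types leave out only kernels with $0\le k\le1$ and $k(\omega)=1$ at some $\omega\neq0$.

Put $\varepsilon_n=1$ for type II. For type I put
$$\varepsilon_n=\begin{cases}n^{-2/(d+2)},&q<d+2,\\ (n^{-1}\log n)^{2/(d+2)},&q=d+2,\\ n^{-2(q+d)/[4(q-1)+d(q+d)]},&q>d+2.\end{cases}$$
For $h\le R\le\infty$ denote
$$\Phi(R)=\frac{h^{2q}}{R^{2q+d}}+\frac{h^{2-d}}{nR^2}+\frac{\varepsilon_n}{nh^d}.\tag{2}$$

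**Theorem 1.** *Let $K$ satisfy (1) and be of type I or II. There are $c>0$ and $n_0$, depending only on $K$, with the following property. For all $n\ge n_0$ and $h>0$ there is an estimator $f^*$ such that*
$$\Delta(f^*,f)\ge c\,\Phi(\max\{h,\sigma_f\})\quad\text{for every density }f\in L_2.$$

The next theorem shows that this cannot be improved, even if attention is restricted to smooth densities.

**Theorem 2.** *Let $K$ satisfy (1) and be of type I or II. There are $C$ and $n_0$, depending only on $K$, with the following property. For all $n\ge n_0$, $h>0$, $h\le R\le\infty$ and every estimator $\tilde f$, there is an infinitely differentiable density $f$ with compact support in $B_R$ such that $\Delta(\tilde f,f)\le C\,\Phi(R)$.*

**Corollary 1.** *Under the same conditions, $c\,\Phi(R)\le\Gamma(\mathcal F)\le C\,\Phi(R)$ both for the class of densities in $L_2$ supported in $B_R$ and for the class of densities in $L_2$ with $\sigma_f\le R$. Over all densities in $L_2$, the free lunch is of exact order $\varepsilon_n/(nh^d)$.*

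**Remark 1.** Each term of (2) is needed. For a type I kernel with $d=1$, $q=4$ and $R=1$, the first term dominates when $h\gg n^{-1/7}$, the second when $n^{-5/17}\ll h\ll n^{-1/7}$, and the third when $h\ll n^{-5/17}$.

**Remark 2.** The quadratic transformation of Mynbaev et al. [2014], applied to the standard normal density, gives the kernels
$$K_b(t)=\Big[1+\frac{b-1}2(t^2-1)\Big]\frac{e^{-t^2/2}}{\sqrt{2\pi}},\qquad k_b(\omega)=\Big[1+\frac{1-b}2\omega^2\Big]e^{-\omega^2/2},$$
with second moment $b$. For fixed $b$, the free lunch over all densities in $L_2$ is of order $n^{-5/3}h^{-1}$ if $0<b\le1$. It is of order $n^{-27/17}h^{-1}$ if $b=0$, and $n^{-1}h^{-1}$ if $b\notin[0,1]$.

**Remark 3.** The estimator $f^*$ can be taken to be a density. Projection onto the closed convex set $\{g\ge0,\ \int g\le1\}$ does not increase the loss. Spreading the missing mass at height at most $t$ adds at most $3t$ to the loss, and $t$ can be arbitrarily small. This is a variant of the correction of Glad et al. [2003].

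Now we give the exact constant in a range which includes the usual bandwidths $h\asymp n^{-1/(2q+d)}$. Let
$$\Lambda=\inf_\nu\ (2\pi)^{-d}\int p(\omega)^2|\hat\nu(\omega)|^2d\omega,$$
where $\nu$ runs over the probability measures on $B_1$.

**Theorem 3.** *Let $K$ satisfy (1) and be of type I. Fix $R<\infty$ and let $\mathcal F$ consist of the densities in $L_2$ supported in $B_R$. If $h\to0$ and $nh^{d+2q-2}\to\infty$, then*
$$\Gamma(\mathcal F)=(\Lambda+o(1))\,h^{2q}R^{-2q-d}.$$

In this range the free lunch equals the smallest asymptotic integrated squared bias in the class. To first order, bias removal is therefore all that can be guaranteed. For $d=1$ and $q=2$ the variational problem is the oversmoothing problem of Terrell and Scott [1985]. It is solved by the biweight density, which gives $\Lambda=\frac{45}8(\int t^2K(t)dt)^2$.

## 3. Proofs

By a change of scale we may take $h=1$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K$ unless stated otherwise, and $n$ is large. From now on the factor $(2\pi)^{-d}$ is included in $d\omega$. Fix $\omega_0\in(0,1]$ such that $|k|\ge1/2$ on $B_{\omega_0}$.

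A kernel of type I is even, its order is even, and $1-k\asymp\min\{|\omega|^q,1\}$. Since $K$ is bounded and $k\ge0$, the function $k$ is integrable, so we may take $K$ continuous. For such a kernel and $M\ge2$ define
$$\rho=M^{-1/(2q-2)},\qquad G(M)=\int_{|\omega|\le1}(|\omega|+\rho)^{2-q}d\omega,\qquad M_n=n\varepsilon_n^{d/2}.$$
The ratio $G(M)/M$ is decreasing. In the three cases $q<d+2$, $q=d+2$ and $q>d+2$, the order of $G(M)$ is $1$, $\log M$ and $\rho^{d+2-q}$, respectively. Direct calculation gives
$$G(M_n)/M_n\asymp\varepsilon_n,\qquad n^{-2/(d+2)}\le\varepsilon_n\lesssim n^{-2/(d+2q-2)}.\tag{3}$$

### 3.1. Reduction to Bayes risks

Let $N$ be the counting measure of the sample and $\lambda=nf$, so that $K*N$ is $n$ times the kernel estimator. Let $f$ be drawn from a prior with $E\|f\|^2<\infty$, where $E$ denotes expectation over both $f$ and the sample. Put
$$m=E[\lambda\mid X_1,\dots,X_n],\qquad D=K*N-m,\qquad \delta^2=E\|D\|^2.$$
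If $g$ depends only on the sample and $E\|g\|^2<\infty$, then
$$E\langle K*N-\lambda,g\rangle=E\langle D,g\rangle.\tag{4}$$
The following lemma is a standard duality argument going back to Wald [1950].

**Lemma 1.** *(a) Every estimator satisfies $E\Delta(\tilde f,f)\le\delta^2/n^2$, with equality for $\tilde f=m/n$.*

*(b) Let $w$ be a real function of $f$ such that $Ew(f)\le\delta^2/n^2$ for all finitely supported priors. Then some estimator satisfies $\Delta(f^*,f)\ge w(f)$ for all $f$.*

*Proof.* Part (a) is the projection property of conditional expectation.

For (b), let $f_0$ be the standard normal density. Consider the Hilbert space of estimators with $E_{f_0}\|\tilde f\|^2<\infty$. For $t>0$ the sets $\mathcal C(f,t)=\{\tilde f:\Delta(\tilde f,f)\ge w(f)-t\}$ are convex. They are closed by Fatou's lemma, because $f_0>0$. The sets $\mathcal C(f_0,t)$ are also bounded, hence weakly compact. It is therefore enough to check that finite intersections are nonempty.

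Given $f_0,\dots,f_l$, consider the vectors in $\mathbb R^{l+1}$ lying coordinatewise below $(\Delta(\tilde f,f_j)-w(f_j))_j$ for some $\tilde f$. They form a convex set. Suppose it misses the orthant $(-t,\infty)^{l+1}$. A separating hyperplane then gives a prior on $f_0,\dots,f_l$ with $E[\Delta(\tilde f,f)-w(f)]\le-t$ for all estimators of bounded norm. The posterior mean is such an estimator, and (a) gives a contradiction. ∎

### 3.2. An information inequality

In this subsection $K$ is of type I. Let $W$ be the Cauchy density proportional to $(a^2+|x|^2)^{-(d+1)/2}$. Then $\hat W=e^{-a|\omega|}$ and $W*W\le2W$. The ratio $W(x-z)/W(x)$ lies between $(1+|z|/a)^{-d-1}$ and $(1+|z|/a)^{d+1}$. By (1) and dominated convergence we can fix $a\ge1$ so that $V=W*K$ satisfies $W/2\le V\le2W$. Hence $V$ is a bounded density and
$$|K|\lesssim V,\qquad W*V\le8V,\qquad V(x-z)\lesssim(1+|z|)^{d+1}V(x),\qquad \hat V\gtrsim1\text{ on }B_{\omega_0}.\tag{5}$$
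Put $S=V*N$ and, for $s\ge0$,
$$\mathcal E(s)=\iint K^2(x-y)(s(x)-s(y))^2dxdy,\qquad \mathcal I(s)=\iint K^2(x-y)\frac{(s(x)-s(y))^2}{1+s(x)+s(y)}dxdy.$$
The functional $\mathcal I$ is a nonlocal analogue of the Fisher information. Since $\int K^2(t)(1-\cos\omega\cdot t)dt\asymp\min\{|\omega|^2,1\}$, we have
$$\mathcal E(s)\asymp\int\min\{|\omega|^2,1\}|\hat s|^2d\omega.\tag{6}$$

**Lemma 2.** *If $s\in L_2$, $s\ge0$, $\int s=n$ and $4\le M\le n$, then*
$$\int_{\{s>M\}}s\lesssim(n/M)^{2/d}\,\mathcal I(s),\qquad \mathcal E(s\wedge M)\lesssim M\,\mathcal I(s).$$

*Proof.* We use the Fourier argument of Nash [1958]. The function $w=(\sqrt s-\sqrt M/2)_+$ vanishes outside a set of measure at most $4n/M$, so $|\hat w|^2\le4(n/M)\|w\|^2$. At least half of $\int|\hat w|^2$ therefore comes from $|\omega|\ge c(M/n)^{1/d}$. By (6), $\|w\|^2\lesssim(n/M)^{2/d}\mathcal E(w)$.

Further, $(w(x)-w(y))^2\le(s(x)-s(y))^2/(s(x)+s(y))$, and the left side vanishes unless $s(x)+s(y)\ge1$. Thus $\mathcal E(w)\le2\mathcal I(s)$. Since $s\le4w^2$ on $\{s>M\}$, the first inequality follows.

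The second follows from $(u\wedge M-v\wedge M)^2\lesssim M(u-v)^2/(1+u+v)$ for $u\ge v\ge0$. This is trivial for $v\ge M$. For $v<M$, consider $u\le2M$ and $u>2M$ separately. ∎

The next lemma is the main step towards Theorem 1. It uses the symmetry of the Bayes predictive law of two further observations. A compatibility property of this kind also underlies the qualitative results of Brown and Farrell [1985].

**Lemma 3.** *For every finitely supported prior, $E\,\mathcal I(S)\lesssim1+\delta^2$.*

*Proof.* Let $F$ and $S'$ be the sums over $j\le n-1$ of $K(\cdot-X_j)$ and of $V(\cdot-X_j)$. Then $S'=W*F$ and $|F|\lesssim S'$. Define functions of $(x,y)$ by
$$Z=F(x)-F(y),\qquad Y=1+S'(x)+S'(y),\qquad A=K(x-y)Z/Y,$$
and put
$$J=E\iint K^2(x-y)\frac{Z^2}Y\,dxdy<\infty,\qquad \Theta=1+\delta^2+J.$$
The function $A$ is antisymmetric, $|A|\lesssim|K(x-y)|$, and $E\iint A^2\le J$.

*Step 1.* If $g$ depends only on the sample, $|g|\lesssim1$ and $E\|g\|^2\lesssim J$, then (4) gives
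$$|E\langle\lambda,g\rangle-E\langle F,g\rangle|\lesssim1+\delta\sqrt J.$$
This applies to $g(x)=\int A^2dy$, for which $|E\langle F,g\rangle|\lesssim J$. It also applies to $g(x)=\int AK(x-y)dy$, for which $E\langle F,g\rangle=J/2$ by antisymmetry. Hence
$$H:=E\iint A^2\lambda(x)\lesssim\Theta,\qquad T_1:=E\iint AK(x-y)\lambda(x)\ge\frac J2-C(1+\delta\sqrt J).\tag{7}$$

*Step 2.* Let $A_i$ be defined like $A$, from all observations except $X_i$. Put
$$b_i(y)=\int A_i(x,y)f(x)dx,\qquad u_i(y)=A_i(X_i,y)-b_i(y),\qquad u=\sum_{i=1}^nu_i.$$
Conditioning on the sample and using antisymmetry, we get
$$E\langle b_i,m\rangle=\frac1nE\iint A_i(x,y)m(x)m(y)=0,$$
$$E\langle A_i(X_i,\cdot),m\rangle=E\langle A_i(X_i,\cdot),\lambda\rangle=nE\iint A_i(x,y)f(x)f(y)=0.$$
So $E\langle m,u\rangle=0$. Given $f$ and the other observations, $u_i$ has mean zero. Therefore
$$E\langle D,u\rangle=\sum_iE\langle K(\cdot-X_i),u_i\rangle=T_1-E\langle b_n,K*\lambda-m\rangle.$$
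Here $E\|b_n\|^2\le H/n$ and $E\|K*\lambda-m\|^2\le2n\|K\|^2+2\delta^2$. Together with (7) this yields
$$J\lesssim(1+\delta)\sqrt\Theta+\delta\,(E\|u\|^2)^{1/2}.\tag{8}$$

*Step 3.* We show that $E\|u\|^2\lesssim\Theta$. The diagonal terms $E\|u_i\|^2$ add up to at most $H$. For $i\ne j$ let $u_i^j$ be $u_i$ computed with $X_j$ omitted as well. The mean zero property gives
$$E\langle u_i,u_j\rangle=E\langle u_i-u_i^j,u_j-u_j^i\rangle\le E\|u_i-u_i^j\|^2.$$
Put $z_j=K(x-X_j)-K(y-X_j)$ and $v_j=V(x-X_j)+V(y-X_j)$. Since $|z_j|\lesssim v_j$, omitting $X_j$ changes $A$ by at most $C|K(x-y)|v_j/Y$. Also $\sum_{j<n}v_j^2\lesssim Y$. By exchangeability, the off-diagonal terms add up to at most
$$CE\int\frac{\lambda(x)}{1+S'(x)}dx\lesssim E\int\frac{\lambda(x)}{1+\mu(x)}dx,\qquad\text{where }\mu=E_fS'.\tag{9}$$
The last step is Chebyshev's inequality, with $\operatorname{var}_fS'(x)\lesssim\mu(x)$.

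To bound (9) by $J$, note that $E_fZ^2=(n-1)E_fz_1^2+(n-1)(n-2)(E_fz_1)^2$. Hence $E_fZ^2$ is at least $(n-1)E_fz_1^2$ and at least $E_f(Z-z_1)^2$. It follows that
$$E_fZ^2Y\le E_fZ^2+2(n-1)E_f\big[v_1\big(z_1^2+(Z-z_1)^2\big)\big]\lesssim(1+\mu(x)+\mu(y))E_fZ^2.$$
By the Cauchy–Schwarz inequality,
$$E_f\frac{Z^2}Y\gtrsim\frac{E_fZ^2}{1+\mu(x)+\mu(y)}\gtrsim\int\frac{(K(x-t)-K(y-t))^2}{1+\mu(x)+\mu(y)}\lambda(t)dt.$$
By (5), $\mu(x)\lesssim(1+|x-t|)^{d+1}\mu(t)$. Multiplying by $K^2(x-y)$ and integrating, we obtain
$$J\gtrsim E\int\frac{\lambda(t)dt}{1+\mu(t)}\cdot\iint\frac{K^2(x-y)(K(x)-K(y))^2}{(1+|x|+|y|)^{d+1}}dxdy.$$
The double integral is a positive constant, since (6) applied to $K$ gives $\mathcal E(K)>0$. Thus $E\|u\|^2\lesssim\Theta$.

*Step 4.* Now (8) gives $\Theta\lesssim(1+\delta)\sqrt\Theta$, so $J\lesssim1+\delta^2$. By the Cauchy–Schwarz inequality and $W*V\le8V$,
$$(S'(x)-S'(y))^2=\Big(\int W(t)Z(x-t,y-t)dt\Big)^2\le8Y(x,y)\int W(t)\frac{Z^2}Y(x-t,y-t)dt.$$
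Hence $E\,\mathcal I(S')\le8J$. Finally, $\mathcal I(S)\le2\mathcal I(S')+2\mathcal E(V)$. ∎

### 3.3. Proof of Theorem 1

Put $L_f=\max\{1,\sigma_f\}$, $\varphi=\hat f$ and $\varphi_n=\hat N/n$. By Lemma 1(b) it is enough to prove, for every finitely supported prior, that
$$\delta^2\gtrsim n\varepsilon_n,\qquad \delta^2\gtrsim nEL_f^{-2},\qquad \delta^2\gtrsim n^2EL_f^{-2q-d}.\tag{10}$$

*The first two inequalities for type II.* This is the argument of Watson and Leadbetter [1963] and Cline [1988]. The estimator with Fourier transform $z(\omega)\varphi_n(\omega)$ has risk
$$\int\Big[|1-z|^2|\varphi|^2+\frac{|z|^2(1-|\varphi|^2)}n\Big]d\omega.\tag{11}$$
Up to a term free of $z$, the integrand is $w|z-z^*|^2$ with $w\ge1/n$ and $z^*\in[0,1]$. Replacing $k(\omega)$ by the nearest point of $[0,1]$ thus gains at least $n^{-1}\int\operatorname{dist}(k,[0,1])^2d\omega>0$ at every $f$. By Lemma 1(a), $\delta^2\gtrsim n$.

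*The first inequality for type I.* We use a truncated shrinkage at low frequencies, in the spirit of Stein [1981]. Take $M=M_n$ and let $T$ be the Fourier multiplier with symbol
$$\eta(\omega)=M^{-1}|\omega|^{2-q}\,1\{\rho\le|\omega|\le\omega_0\}.$$
Then $\int\eta\asymp\varepsilon_n$ by (3). Also $\eta\lesssim1-k$ and $\eta(1-k)\lesssim|\omega|^2/M$. We apply (4) with
$$g=T(S\wedge M-S/2).$$
Put $\beta^2=E\int\eta(1-k)|\hat\lambda|^2$. By (6) and Lemmas 2 and 3,
$$E\int\eta(1-k)|\widehat{S\wedge M}|^2\lesssim1+\delta^2.$$
Since $E_f\hat S=\hat V\hat\lambda$ and $E_f|\hat S|^2\le|\hat\lambda|^2+n$, it follows that
$$E\|g\|^2\lesssim1+\delta^2+\beta^2+n\varepsilon_n,\qquad E\langle K*\lambda-\lambda,g\rangle\ge c\beta^2-C\beta(1+\delta).\tag{12}$$

Let $g_i$ be $g$ computed without $X_i$. Then $g-g_i=T(V(\cdot-X_i)/2-e_i)$, where $0\le e_i\le V(\cdot-X_i)1\{S>M\}$. Using $|TK|\le\int\eta$, we obtain
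$$\begin{aligned}E\langle K*N-K*\lambda,g\rangle&=\sum_iE\langle K(\cdot-X_i)-K*f,\ g-g_i\rangle\\&\ge\frac n2E\int\eta k\hat V(1-|\varphi|^2)-C\varepsilon_nE\int_{\{S>M\}}S\\&\ge cn\varepsilon_n-\frac{C\beta^2}{n\rho^q}-C(1+\delta^2).\end{aligned}\tag{13}$$
The last line uses $1-k\gtrsim\rho^q$ on the support of $\eta$, Lemmas 2 and 3, and $(n/M)^{2/d}=1/\varepsilon_n$.

We have $n\rho^q\ge n/M\to\infty$. So for large $n$, (4), (12) and (13) give
$$n\varepsilon_n+\beta^2\lesssim(1+\delta)\big(1+\delta+\beta+\sqrt{n\varepsilon_n}\big).$$
Hence $n\varepsilon_n\lesssim1+\delta^2$. Since $n\varepsilon_n\to\infty$, the first inequality in (10) follows, and $\delta\ge1$ for large $n$.

*The second inequality for type I.* If $L_f>\varepsilon_n^{-1/2}$, then $nL_f^{-2}\le n\varepsilon_n\lesssim\delta^2$. Suppose $L_f\le\varepsilon_n^{-1/2}$, and let $B$ be the ball of radius $3L_f$ about the mean of $f$. Chebyshev's inequality gives $E_f\int_BS\ge c_1n$.

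Take $M=c_2nL_f^{-d}$, with $c_2\le1$ so small that $M|B|\le c_1n/2$. For large $n$ we have $M\ge c_2M_n\ge4$, and Lemma 2 gives
$$c_1n/2\le E_f\int_{\{S>M\}}S\lesssim L_f^2\,E_f\mathcal I(S).$$
Divide by $L_f^2$, average over the prior and apply Lemma 3.

*The third inequality for both types.* Apply (4) with $\hat g=-n(1-k)|\varphi_n|^2\varphi_n1_{B_{\omega_0}}$, and put
$$Q=n^2E\int_{B_{\omega_0}}|1-k|^2|\varphi_n|^4\ge E\|g\|^2.$$
Since $E_f\varphi_n=\varphi$,
$$\Big|E_f(\varphi_n-\varphi)|\varphi_n|^2\overline{\varphi_n}\Big|\lesssim E_f\Big[|\varphi_n-\varphi|^2\big(|\varphi|^2+|\varphi_n-\varphi|^2\big)\Big]\lesssim\frac{|\varphi|^2}n+\frac1{n^2}.$$
Writing $k\varphi_n-\varphi=-(1-k)\varphi_n+(\varphi_n-\varphi)$, we get
$$Q\le\delta\sqrt Q+C+CnE\int_{B_{\omega_0}}|1-k||\varphi|^2.$$
For type II the last term is at most $Cn\lesssim\delta^2$. For type I, by (5), (6), Jensen's inequality and $S\lesssim n$, it is at most
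$$Cn^{-1}E\,\mathcal E(S)\lesssim E\,\mathcal I(S)\lesssim\delta^2.$$
In both cases $Q\lesssim\delta^2$.

On the other hand, $E_f|\varphi_n|^4\ge|\varphi|^4$ and $|\varphi(\omega)|^2=E_f\cos\omega\cdot(X_1-X_2)\ge1-|\omega|^2\sigma_f^2$. Integration over $|\omega|\le\omega_0/(2L_f)$ gives $Q\gtrsim n^2EL_f^{-2q-d}$. This proves (10). ∎

### 3.4. A prior under which the kernel estimator is almost Bayes

In the next lemma the square root of the density is perturbed by a Gaussian field. The integration by parts over the prior is the device behind the van Trees inequality, see Gill and Levit [1995]. A related use of square roots in a Poisson problem appears in Johnstone and MacGibbon [1992].

**Lemma 4.** *Let $K$ be of type I. Fix $\alpha\in(0,1]$ and a real $\theta\in C^\infty$ supported in $B_1$ with $\|\theta\|=1$. For $1/2\le L\le\varepsilon_n^{-1/2}$ put $f^L=L^{-d}\theta^2(\cdot/L)$. For large $n$ there is a prior on infinitely differentiable densities supported in $B_{(1+4\alpha)L}$ such that*
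$$\delta\le(1+CM_n^{-1/2})\,n\|K*f^L-f^L\|+C\sqrt n/L,$$
*where $C$ depends only on $K$, $\alpha$ and $\theta$.*

*Proof.* Constants may now depend on $\alpha$ and $\theta$. Put
$$M=nL^{-d}\ge M_n,\qquad \gamma=\sqrt M/L,\qquad \psi_0=\sqrt M\,\theta(\cdot/L),\qquad \mathcal Du=K*u-u,$$
$$L_j=(1+j\alpha)L,\qquad \Omega=\{|x|\ge L_1\},\qquad \tau(x)=\operatorname{dist}(x,\Omega).$$
By (3) and the monotonicity of $G(M)/M$, we have $1\lesssim G(M)\lesssim M\varepsilon_n\le\gamma^2$.

*Step 1: a Hilbert space.* Let $\mathcal H$ consist of the real $u\in L_2$ such that $\hat u=0$ a.e. on $\{k=0\}$ and
$$\|u\|_{\mathcal H}^2=\int_{\{k>0\}}\frac{1+\rho^q-k}k|\hat u|^2d\omega+\int_\Omega u^2+\frac M{n^2}\langle u,\psi_0\rangle^2<\infty.$$
Since $k$ is integrable, $K_x=K(x-\cdot)$ belongs to $\mathcal H$ and depends continuously on $x$. Moreover,
$$\langle K_x,u\rangle_{\mathcal H}=-\mathcal Du(x)+\rho^qu(x)+K*(1_\Omega u)(x)+\frac M{n^2}\langle u,\psi_0\rangle\,K*\psi_0(x).\tag{14}$$

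Let $\|u\|_{\mathcal H}\le1$ and write $u=u_1+u_2$ with $\hat u_1=\hat u1_{B_1}$. For any function $w$, the Cauchy–Schwarz inequality gives
$$\Big|\int w\hat u\,d\omega\Big|^2\le\int|w|^2\frac k{1+\rho^q-k}d\omega.$$
The last fraction is at most $C(|\omega|+\rho)^{-q}$ on $B_1$ and at most $Ck$ outside $B_1$. Since $\int_{B_1}(|\omega|+\rho)^{-q}d\omega\lesssim\rho^{1-q}=\sqrt M$ and $G(M)\lesssim\gamma^2$, we obtain, uniformly on $\mathbb R^d$,
$$|u|\lesssim M^{1/4},\qquad |\mathcal Du|+|u_2|+|\nabla^{q/2}u_1|\lesssim1,\qquad \rho|u|+\sum_{j=1}^{q/2}|\nabla^ju_1|\lesssim\gamma.\tag{15}$$

If $x\in\Omega$, then $\Omega$ contains half of the unit ball about $x$. On this half-ball $u$ has $L_2$ norm at most one. By (15), it differs there by a bounded amount from the Taylor polynomial of $u_1$ at $x$ of degree $q/2-1$. The coefficients of this polynomial are therefore bounded. For $x\notin\Omega$ we apply Taylor's formula at the nearest point of $\Omega$. This gives, for all $x$,
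$$|\nabla^ju_1(x)|\lesssim(1+\tau(x))^{q/2-j},\qquad 0\le j\le q/2.\tag{16}$$

*Step 2: the prior.* Choose an orthonormal basis $e_1,e_2,\dots$ of $\mathcal H$ whose elements have compactly supported Fourier transforms, and so are smooth. Let $\kappa_x$ be the projection of $K_x$ onto the span of $e_1,\dots,e_l$. By compactness we can take $l$ so large that
$$\sqrt M\,\|K_x-\kappa_x\|\le1,\qquad |\kappa_x(x)-K(0)|\le1\qquad\text{for }|x|\le L_2.\tag{17}$$
Let $\xi=\frac12\sum_{j\le l}z_je_j$, where the $z_j$ are independent standard normal variables.

Take a smooth $\chi$ with $0\le\chi\le1$, equal to one on $B_{L_2}$ and supported in $B_{L_3}$. Take a smooth $\zeta$ supported in $\{L_3<|x|<L_4\}$ with $\|\zeta\|=1$ and $|\zeta|\lesssim1$. Define
$$\psi=\psi_0+\chi\xi+\zeta,\qquad f=\psi^2/\|\psi\|^2,\qquad r=n/\|\psi\|^2.$$
Then $\lambda=r\psi^2$, $r\le n$ and $E\|f\|^2<\infty$.

Write $U=O_*(a)$ if $(E|U|^j)^{1/j}\le C_ja$ for every $j\ge1$. Such bounds may be multiplied and integrated, by the inequalities of Hölder and Minkowski. A linear functional of $\xi$ is centered normal, with standard deviation at most its norm on $\mathcal H$. Hence (15) and (16) hold for $\xi$ in the $O_*$ sense, and $\langle\xi,\psi_0\rangle=O_*(n/\sqrt M)$. Since $\tau\ge\alpha L$ on the support of $\psi_0$,
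$$\psi(x)=O_*(\sqrt M),\qquad \xi(x)=O_*\big((1+\tau(x))^{q/2}\big),\qquad \psi(x)=O_*\big(\gamma(1+\tau(x))^{q/2}\big).\tag{18}$$

From $\|\psi\|^2=n+1+2\langle\xi,\psi_0\rangle+\|\chi\xi\|^2$ and (15) we get $1/r-1=O_*(M^{-1/2})$. Also
$$|r-1|\le2|1/r-1|+n\,1\{|1/r-1|>1/2\},$$
and $M\ge n^{2/(d+2)}$ by (3). Markov's inequality with a high moment gives
$$r-1=O_*(M^{-1/2}).\tag{19}$$

*Step 3: integration by parts.* Fix $|x|\le L_2$. For a fixed sample, $\psi(x)\prod_if(X_i)$ is a smooth function of $(z_j)$, and it and its derivatives grow at most polynomially. Integrate by parts against the normal law in the direction $(\langle K_x,e_j\rangle_{\mathcal H})_{j\le l}$, in which the derivative of $\psi$ is $\chi\kappa_x/2$. We find that
$$\Xi(x)=\psi(x)\int\frac{\chi\kappa_x}\psi\,d(N-\lambda)+\frac{\kappa_x(x)}2-2\psi(x)\langle K_x,\xi\rangle_{\mathcal H}$$
has posterior mean zero. Zeros of the likelihood cause no difficulty, because its gradient vanishes there. Put $\Xi(x)=0$ for $|x|>L_2$. By Jensen's inequality,
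$$\delta^2\le E\|K*N-\lambda-\Xi\|^2.\tag{20}$$

*Step 4: the region $|x|\le L_2$.* Here
$$(K*N-\lambda-\Xi)(x)=\int\Big(K_x-\psi(x)\frac{\chi\kappa_x}\psi\Big)d(N-\lambda)+b(x),\tag{21}$$
$$b(x)=r\mathcal D(\psi^2)(x)+2\psi(x)\langle K_x,\xi\rangle_{\mathcal H}-\kappa_x(x)/2.$$
Given $\xi$, the integral in (21) has mean zero and variance at most $r\|K_x\psi-\psi(x)\chi\kappa_x\|^2$. With $\tilde\psi=\psi_0+\xi$, (15) gives
$$\psi(y)-\psi(x)\chi(y)=\chi(y)\big(\tilde\psi(y)-\tilde\psi(x)\big)+\zeta(y)=O_*\big(\gamma(1+|x-y|)\big).$$
By (17)–(19), the integral in (21) thus has second moment at most $C\gamma^2$.

We claim that
$$b(x)=r\mathcal D(\psi_0^2)(x)+O_*(\gamma).\tag{22}$$
Take $u=\xi$ in (14) and multiply by $\psi(x)$. Each of the last three terms becomes $O_*(\gamma)$:

- For the first, $\sqrt M\rho^q=\rho$ and (15) applies.
- For the second, $K*(1_\Omega\xi)(x)=O_*((1+\tau(x))^{-q})$ by (1) and (18), and we use the last bound in (18).
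- The third is $O_*(M^{3/2}/n)=O_*(\sqrt ML^{-d})$.

Thus
$$2\psi(x)\langle K_x,\xi\rangle_{\mathcal H}=-2\psi(x)\mathcal D\xi(x)+O_*(\gamma).\tag{23}$$

The function $\psi^2-\tilde\psi^2$ vanishes on $B_{L_2}$ and is $O_*(1)$ elsewhere. Expanding $\tilde\psi^2$, we get
$$\mathcal D(\psi^2)(x)=\mathcal D(\psi_0^2)(x)+2\psi(x)\mathcal D\xi(x)+2U_1+U_2+O_*(1),\tag{24}$$
where
$$U_1=\int K(t)\big(\psi_0(x+t)-\psi_0(x)\big)\xi(x+t)dt,\qquad U_2=\int K(t)\big(\xi(x+t)-\xi(x)\big)^2dt.$$
By (15), (16) and Taylor's formula,
$$\xi(x+t)=\sum_{0\le j<q/2}P_j(t)+O_*\big((1+|t|)^{q/2}\big).\tag{25}$$
Here $P_j$ is a homogeneous polynomial of degree $j$ with coefficients $O_*(L^{q/2-j})$. For $j\ge1$ the coefficients are also $O_*(\gamma)$.

In $U_1$, the remainder in (25) contributes $O_*(\gamma)$, because $|\nabla\psi_0|\lesssim\gamma$. For the term with $P_j$, expand $\psi_0(x+t)-\psi_0(x)$ to degree $q-j-1$. The resulting monomials have degrees between $1$ and $q-1$, so they integrate to zero against $K$. What is left is $O_*(\sqrt ML^{j-q}L^{q/2-j})=O_*(\gamma)$.

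In $U_2$, the square of $\sum_{1\le j<q/2}P_j$ integrates to zero for the same reason, and the other terms are $O_*(\gamma)$.

Finally, $(r-1)\psi(x)\mathcal D\xi(x)=O_*(1)$ by (15), (18) and (19). So the terms with $\psi\mathcal D\xi$ from (23) and (24) cancel in $b(x)$ up to $O_*(1)$, and (22) follows.

*Step 5: the region $|x|>L_2$.* Here
$$(K*N-\lambda)(x)=\int K_x\,d(N-\lambda)+r\mathcal D(\psi_0^2)(x)+r\mathcal D(\psi^2-\psi_0^2)(x).$$
Put $w=1_{B_{L_4}}+\big(|K|(1+|\cdot|)^q\big)*1_{B_{L_4}}$. This function is bounded and $\int w\lesssim L^d$. Since $\tau(y)\le|x-y|$ for all $y$, (18) shows that the first term has second moment at most $C\gamma^2w(x)$ and that the third term is $O_*(\gamma w(x))$.

Substituting Steps 4 and 5 in (20), we get
$$\delta\le(Er^2)^{1/2}\|\mathcal D(\psi_0^2)\|+C\gamma L^{d/2}.$$
Since $\psi_0^2=nf^L$ and $\gamma L^{d/2}=\sqrt n/L$, the lemma follows from (19). ∎

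### 3.5. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Fix $\theta$ as in Lemma 4. Since $|1-k|\lesssim|\omega|^q$, we have $\|K*f^L-f^L\|^2\lesssim L^{-2q-d}$ for every $L>0$.

For type II take $f=f^L$ with $L=\min\{R,n\}$. No gain can exceed the risk of the kernel estimator, which is at most $C(L^{-2q-d}+1/n)\lesssim\Phi(R)$.

For type I apply Lemma 4 with $\alpha=1/4$ and $L=\min\{R/2,\varepsilon_n^{-1/2}\}$. By Lemma 1(a), for any estimator some density of the prior satisfies
$$\Delta(\tilde f,f)\le\delta^2/n^2\lesssim L^{-2q-d}+\frac1{nL^2}.$$
If $L=R/2$, this is at most $C\Phi(R)$. If $L=\varepsilon_n^{-1/2}$, then $L^{d+2q-2}\gtrsim n$ by (3), and both terms are at most $C\varepsilon_n/n$. ∎

*Proof of Theorem 3.* After the change of scale we have $h=1$, $R\to\infty$ and $R^{d+2q-2}=o(n)$.

For the lower bound fix $a>0$ and replace $k$ by $1$ on $B_{a/R}$. By (11) the gain, uniformly over $\mathcal F$, is at least
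$$\int_{B_{a/R}}\Big[(1-k)^2|\varphi|^2-\frac{2(1-k)}n\Big]d\omega\ge(\Lambda_a-o(1))R^{-2q-d},$$
where $\Lambda_a=\min_\nu\int_{B_a}p^2|\hat\nu|^2d\omega$. We have used $R^q=o(n)$. The probability measures on $B_1$ form a weakly compact set, and these functionals are weakly continuous and increase with $a$. Hence $\Lambda_a\uparrow\Lambda$ as $a\to\infty$.

For the upper bound, note that $\Lambda$ is approached by densities $\theta^2$ with $\theta$ as in Lemma 4. Indeed, mollifying $\nu$ does not increase the functional and enlarges the support by an arbitrarily small amount. Next add a small multiple of $w^2$, where $w\ge0$ is smooth, positive on that support, and supported in a slightly larger ball. The sum has a smooth square root. Normalizing and rescaling it changes the functional by an arbitrarily small amount.

Apply Lemma 4 with such a $\theta$ and $L=R/(1+4\alpha)$. By (3), $L\le\varepsilon_n^{-1/2}$ for large $n$. Dominated convergence gives
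$$L^{2q+d}\|K*f^L-f^L\|^2\to\int p^2|\widehat{\theta^2}|^2d\omega,$$
and $1/(nL^2)=o(L^{-2q-d})$. By Lemma 1(a),
$$\limsup R^{2q+d}\,\Gamma(\mathcal F)\le(1+4\alpha)^{2q+d}\int p^2|\widehat{\theta^2}|^2d\omega.$$
Let $\alpha\to0$ and take the infimum over $\theta$. ∎
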